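\documentclass[a4paper,10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{lmodern,fullpage,amsmath,amssymb,amsthm,dsfont,hyperref}

\newcommand{\one}{\mathds{1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cE}{\mathcal{E}_\ell}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}_{n,N}}
\newcommand{\err}{\mathrm{err}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}

\begin{document}

\title{Prediction intervals with controlled length under vanishing noise:\\ minimax rates in heteroscedastic Gaussian regression}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study prediction intervals of prescribed expected length in heteroscedastic Gaussian regression on $[0,1]^d$. For a Lipschitz mean and variance, Denis, Hebiri and Zaoui bound the excess risk by $n^{-2/(d+2)}$, up to logarithms. Their bound requires a strong density assumption, a margin exponent equal to one, enough unlabeled data, and a fixed lower bound $\sigma_0$ on the noise level. We show that without this last requirement the minimax excess risk has exact order $\sqrt{\log n}\,(\log n/n)^{1/(2d)}$, which is polynomially slower in every dimension. The lower bound holds with a known mean, a uniform design and margin exponent one. The upper bound holds for every design, with no margin condition. More generally, for any common H\"older smoothness of the mean and the variance, we find the minimax rate without margin condition as a function of $n$ and $\sigma_0$, logarithms included, provided that the prescribed length $\ell$ is small enough, $\sigma_0\le \ell/6$, and enough unlabeled data are available. We also show that $\sqrt{\log n}\,(\log n/n)^{1/(2d)}$ is the minimax excess length of marginally valid prediction bands in the Lipschitz model with no lower bound on the noise.
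\end{abstract}

\section{Introduction}

A prediction interval in heteroscedastic regression should be short where the response is nearly deterministic, so that its length can be spent elsewhere. Denis, Hebiri and Zaoui~\cite{DHZ} formalize this allocation by minimizing the error rate among predictors of expected length at most $\ell$. They work in the Gaussian model with a Lipschitz mean and variance, a strong density assumption and a margin condition of exponent $\alpha$. With $n$ labeled observations and a large unlabeled sample, their plug-in rule has excess risk at most $n^{-(1+\alpha)/(d+2)}$, up to logarithms.

Their analysis also assumes that the conditional standard deviation stays above a constant $\sigma_0>0$. This looks like a technical convenience, since less noise usually makes regression easier. We ask whether the result can be improved by removing the assumption, and find that it cannot.

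Two effects are responsible. Where the standard deviation has a small value $a$, the optimal interval has half-length close to $a\sqrt{2\log(1/a)}$. Its endpoints are extreme quantiles, so a moderate \emph{relative} underestimation of the variance multiplies the local error rate by a power of $1/a$. Smoothness, however, only limits the \emph{absolute} variations of the variance. As $a$ decreases, fewer and fewer neighboring observations are known to have a comparable noise level.

\paragraph*{Main contributions.}
Let the mean and the variance be $\gamma$-H\"older on $[0,1]^d$. If $\gamma\le d$ and the noise level has no fixed lower bound, we prove that the minimax excess risk is of order
\begin{equation}\label{eq:headline}
\sqrt{\log n}\,\Big(\frac{\log n}{n}\Big)^{\gamma/(2d)}
\end{equation}
for every $\ell>0$. This rate is unchanged by a known mean, a uniform design, a margin condition with $\alpha=1$, or any amount of unlabeled data. Up to a factor that tends to zero arbitrarily slowly, every sequence of estimators also incurs this risk along a subsequence under a single fixed distribution.

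We then determine the dependence on the floor $\sigma_0$, for every $\gamma>0$ and without margin condition, when $\ell$ is small enough, $\sigma_0\le\ell/6$ and $n^2$ unlabeled points are available. In this setting the floor can be removed without changing the rate if and only if $\gamma>d$. The same proofs cover a H\"older standard deviation in place of a H\"older variance, and the threshold is then $\gamma>d/4$. One procedure attains all these rates. It knows the smoothness class, but not $\sigma_0$, and it needs no assumption on the design.

Finally, we consider the coverage constraint used in conformal prediction. For $\gamma\le d$ and no floor, \eqref{eq:headline} is also the minimax excess length of marginally valid bands, and a split conformal band attains it.

\paragraph*{Related works.}
The closest work is~\cite{DHZ}, which gives upper bounds for fixed $\sigma_0$ and no lower bound. Minimax rates under an expected size constraint are known in classification~\cite{CDH}, following the analysis of plug-in rules in~\cite{AT}. For prediction bands, Lei and Wasserman~\cite{LW} obtain minimax rates for estimating the conditional oracle band when the conditional densities are uniformly bounded, which excludes vanishing noise. A minimax theory of conformal highest-density sets is developed in~\cite{Ohn}. We are not aware of earlier minimax rates for prediction sets that track the noise floor.

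Minimax rates for variance functions in absolute error are established in~\cite{WBCL,SGWH}. For the regression function, \cite{DNPPS} gives rates that are sharp in the noise level and improve as the noise decreases. Bandwidths that depend on the local size of the target function appear in density estimation in~\cite{PR}.

Several of our tools are borrowed. The lower bound combines Assouad's method with an unbalanced two-point inequality in the spirit of~\cite{BL}. The passage to a single distribution follows~\cite[Chapter~3]{GKKW}. The procedure uses multiscale sign tests as in~\cite{DJ}, barycentric spanners~\cite{AK}, a leave-one-out inference argument similar to that of~\cite{KLMZ}, and the leverage argument of~\cite{FW}. Calibration of the length on unlabeled data is taken from~\cite{DHZ}.

\paragraph*{Outline of the paper.}
Section~\ref{sec:frame} sets up the model and defines the rates. Section~\ref{sec:low} states the lower bounds. Section~\ref{sec:proc} describes the procedure and gives the minimax rates. Section~\ref{sec:cov} treats the coverage constraint, and Section~\ref{sec:conc} concludes. All proofs are in the Appendix.

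\section{General framework}\label{sec:frame}

We consider a pair $(X,Y)\in[0,1]^d\times\mathbb R$ with
\[
Y=f(X)+\sigma(X)\,\varepsilon ,
\]
where $\varepsilon\sim\mathcal N(0,1)$ is independent of $X$. We observe $n$ independent copies of $(X,Y)$ and $N\ge0$ further independent copies of $X$. The conditional density of $Y$ is $p(y|x)=\varphi_{\sigma(x)}(y-f(x))$, where $\varphi_s$ is the $\mathcal N(0,s^2)$ density.

We fix $d\ge1$, $\gamma,L,\ell>0$ and $q\in\{1,2\}$. Unless stated otherwise, the constants $c,C>0$ and those implicit in $\asymp$ depend only on these parameters. All statements are for $n$ larger than such a constant. Lebesgue measure is written $|\cdot|$.

\subsection{Assumptions}

Let $\Sigma$ be the set of functions on $[0,1]^d$ whose partial derivatives of orders $0,\dots,\lceil\gamma\rceil-1$ are bounded by $L$, those of the highest order being $(\gamma-\lceil\gamma\rceil+1)$-H\"older with constant $L$.

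\begin{assumption}[Regularity]\label{ass:reg}
The functions $f$ and $\sigma^q$ belong to $\Sigma$.
\end{assumption}

\begin{assumption}[Noise floor $\sigma_0$]\label{ass:floor}
We have $\sigma\ge\sigma_0$ everywhere, and $\sigma(X)>0$ almost surely.
\end{assumption}

For $\sigma_0\in[0,1]$, let $\cP(\sigma_0)$ be the set of distributions satisfying both assumptions. The law of $X$ is arbitrary, and $\sigma_0$ may be zero or depend on $n$. The regularity assumed in~\cite{DHZ} corresponds to $q=2$ and $\gamma=1$.

\subsection{Prediction interval with expected length}

For a measurable set-valued predictor $\Gamma$ and $t>0$, put
\[
\err(\Gamma)=\PP(Y\notin\Gamma(X)),\qquad \cL(\Gamma)=\E|\Gamma(X)|,\qquad R^t(\Gamma)=\err(\Gamma)+t\cL(\Gamma).
\]
For a data-driven predictor these quantities are computed conditionally on the data. The level set $I_t(x)=\{y:p(y|x)\ge t\}$ is a possibly empty interval centered at $f(x)$. Its half-length is $r_t(\sigma(x))$, where
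\[
r_t(s)=s\sqrt{\zeta_t(s)_+},\qquad \zeta_t(s)=2\log\frac1{\sqrt{2\pi}\,ts}.
\]
Since $R^t(\Gamma)=1-\E\int_{\Gamma(X)}(p(y|X)-t)\,dy$, we have
\begin{equation}\label{eq:excess}
R^t(\Gamma)-R^t(I_t)=\E\int_{\Gamma(X)\triangle I_t(X)}|p(y|X)-t|\,dy .
\end{equation}
The function $G(t)=2\E\, r_t(\sigma(X))$ is continuous, at most $1/t$, strictly decreasing where positive, and unbounded near $0$. Hence $G(\lambda)=\ell$ has a unique solution $\lambda\in(0,1/\ell]$. By~\eqref{eq:excess}, $\Gamma^*_\ell=I_\lambda$ minimizes the error rate under the constraint $\cL(\Gamma)\le\ell$.

\begin{assumption}[Margin with exponent one]\label{ass:margin}
For all $0<t\le t_0$, $\int_{\mathbb R}\PP(|p(y|X)-\lambda|\le t)\,dy\le c_0t$.
\end{assumption}

Let $\cP^\circ(\sigma_0)$ be the subclass of $\cP(\sigma_0)$ in which $f=0$, $X$ is uniform and Assumption~\ref{ass:margin} holds. Here $c_0$ is a large enough constant and $t_0$ a small enough one.

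\subsection{Measures of performance}

As in~\cite{DHZ}, the excess risk is $\cE(\Gamma)=R^\lambda(\Gamma)-R^\lambda(\Gamma^*_\ell)$. The minimax risk over a class $\cP$ is
\[
\cM(\cP)=\inf_{\hat\Gamma}\sup_{\PP\in\cP}\E\,\cE(\hat\Gamma),
\]
where randomized estimators are allowed.

To describe the rates, set $\Lambda=\log n$ and
\[
m(a)=n\,a^{qd/\gamma},\qquad a_n=(\Lambda/n)^{\gamma/(qd)},\qquad a_n'=\Lambda^{1/q}(\Lambda^2/n)^{\gamma/(qd)}.
\]
The number $m(a)$ is the effective sample size at noise level $a$, and $m(a_n)=\Lambda$. The price of a noise level $a\ge a_n$ will be
\[
\rho_n(a)=a\sqrt\Lambda\,\min\Big\{\big(\Lambda/m(a)\big)^{\frac{\gamma}{\gamma+d}},\ \Lambda\, m(a)^{-\frac{2\gamma}{2\gamma+d}}\Big\}.
\]
This is a power function of $a$ on each of $[a_n,a_n']$ and $[a_n',\infty)$. It satisfies $\rho_n(a_n)=a_n\sqrt\Lambda$ and $\rho_n(a'_n)=a'_n/\sqrt\Lambda$. The overall rate is
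\[
\Psi_n(\sigma_0)=\tau_n+\sup_{\sigma_0\vee a_n\le a\le1}\rho_n(a),\qquad \tau_n=n^{-3\gamma/(4\gamma+2d)}.
\]
The bandwidth and the relative bias associated with level $a$ are
\[
h(a)=\max\Big\{(a^q\Lambda/n)^{\frac1{\gamma+d}},\ (a^{2q}/n)^{\frac1{2\gamma+d}}\Big\},\qquad b(a)=h(a)^\gamma/a^q .
\]
Put $\psi(u)=\min(u,\Lambda u^2)$. With $h=h(a)$ and $b=b(a)$, direct computation gives
\begin{equation}\label{eq:balance}
\psi(b)=\frac{\Lambda}{nh^d},\qquad nh^db^2=1\vee\Lambda b,\qquad \rho_n(a)=a\sqrt\Lambda\,\psi(b),\qquad \frac\Lambda{m(a)}=\psi(b)\,b^{d/\gamma}.
\end{equation}
Moreover, there is $c>0$ such that, for $a_n\le a'\le a$,
\begin{equation}\label{eq:geom}
b(a)\le(a_n/a)^c,\qquad h(a')/h(a)\le(a'/a)^c .
\end{equation}

\section{Lower bounds}\label{sec:low}

Our first result shows that the price $\rho_n(a)$ must be paid even in the restricted class $\cP^\circ$.

\begin{theorem}\label{thm:low}
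Fix $\eta>0$. For all $N\ge0$ and $a\in[a_n,n^{-\eta}]$,
\[
\cM(\cP^\circ(a))\ge c\,\rho_n(a),
\]
where $c$ and the threshold on $n$ also depend on $\eta$.
\end{theorem}

Take $q=2$ and $\gamma=1$. For a fixed floor and large $N$, \cite[Theorem~2]{DHZ} gives the rate $n^{-2/(d+2)}$ for distributions in $\cP^\circ$, up to logarithms. By Theorem~\ref{thm:low}, every estimator misses this rate by a polynomial factor as soon as the floor is $n^{-\eta}$, however small $\eta$ is. With no floor, the risk is at least $c\sqrt\Lambda(\Lambda/n)^{1/(2d)}$. A Lipschitz standard deviation does not restore the rate when $d\ge3$, since $\rho_n(a_n')$ then exceeds $n^{-1/d}$.

The hard distributions in Theorem~\ref{thm:low} change with $n$. The next result removes this dependence.

\begin{theorem}\label{thm:ind}
Let $\bar\rho_n=\rho_n(a_n)\vee\rho_n(a'_n)$, and let $\epsilon_n>0$ tend to zero. For every sequence of estimators $\hat\Gamma_n$, using any number of unlabeled points, there is one distribution in $\cP^\circ(0)$ under which
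\[
\limsup_{n\to\infty}\frac{\E\,\cE(\hat\Gamma_n)}{\epsilon_n\bar\rho_n}=\infty .
\]
Its variance vanishes only on one face of the cube.
\end{theorem}

The term $\tau_n$ is unrelated to small noise. It comes from points where the optimal interval is about to become empty, and we need it only to complete the rate on $\cP(\sigma_0)$.

\begin{proposition}\label{prop:top}
There is $\ell_0\in(0,1]$, depending on $(d,\gamma,L,q)$, such that $\cM(\cP(\ell/6))\ge c\,\tau_n$ for all $\ell\le\ell_0$ and $N\ge0$.
\end{proposition}

\section{Data-driven procedure}\label{sec:proc}

We first bound the local noise level from above. We then estimate two conditional moments from observations with the same bound, and inflate the variance estimate. The last step calibrates the length.

\subsection{Empirical prediction interval}

Let $\Pi$ be the space of polynomials of degree at most $2\lceil\gamma\rceil$, and let $D=\dim\Pi$. Let $\mathcal Q_h$ be the partition of $[0,1]^d$ into dyadic cubes of the largest side not exceeding $h\wedge1$. The procedure uses three large constants $\kappa_0$, $K$ and $\kappa_1$, which are fixed in this order in the proofs.

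\paragraph*{Step 1 -- Localization of the noise level.}
This step uses the first $n_1=\lfloor n/2\rfloor$ observations. Let $\mathcal B$ be the class of sets
\[
Q\cap\{P\le0\}\cap\big(\{P'>0\}\cup\{P''>0\}\big),\qquad Q\text{ a dyadic cube},\quad P,P',P''\in\Pi.
\]
A set of $\mathcal B$ is \emph{populated} if it contains at least $M_0=\lceil\kappa_0\Lambda\rceil$ of $X_1,\dots,X_{n_1}$, counted with multiplicity. Consider pairs $(g,s)$ with $s\ge0$ and $g,s^q\in\Sigma$. Such a pair is \emph{plausible} if, in every populated set, at least one tenth of the observations satisfy $Y_i>g(X_i)+s(X_i)$ and at least one tenth satisfy $Y_i<g(X_i)-s(X_i)$.

Let $\tilde f$ be the first component of some plausible pair, and put
\[
S(x)=\sup\{s(x)+|g(x)-\tilde f(x)|:\ (g,s)\text{ plausible}\}.
\]
If no pair is plausible, take $\tilde f=S=0$. Plausibility is an open condition for the uniform norm. The choice of $\tilde f$ and the supremum can therefore be restricted to a fixed countable dense set, which ensures measurability.

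The \emph{level} $A(x)$ is the smallest element of $\{2^ja_n:j\ge0\}$ that is at least $S(x)$. It never exceeds $\bar a=1+2(L^{1/q}+2L)$. We write $\mathcal A=\{2^ja_n:j\ge0\}\cap(0,\bar a]$.

\paragraph*{Step 2 -- Estimation and inflation.}
Partition $[0,1]^d$ into the \emph{pieces} $E=\{A=a\}\cap Q$, with $a\in\mathcal A$ and $Q\in\mathcal Q_{h(a)}$. From the remaining labeled data, form $M=\lceil\kappa_1\Lambda\rceil$ disjoint blocks of size $n'=\lfloor(n-n_1)/M\rfloor$.

Let $x$ belong to a piece $E$ of level $a$. For block $l$, let $w^{(l)}$ be the vector of least Euclidean norm, supported on the indices of this block with $X_i\in E$, such that
\[
\sum_iw^{(l)}_iP(X_i)=P(x)\qquad\text{for all }P\in\Pi.
\]
The block is \emph{usable} if this vector exists and $\|w^{(l)}\|_2\le1$. If fewer than $M/2$ blocks are usable, we declare a \emph{failure} and set $w=0$, $\hat f(x)=\tilde f(x)$ and $\hat\sigma(x)=2a$.

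Otherwise, let $w$ be the average of the vectors $w^{(l)}$ over the usable blocks. Put $V_i=(Y_i-\tilde f(X_i))/a$, and let $[\,\cdot\,]_u^v$ denote projection onto $[u,v]$. Define
\begin{gather*}
\hat\mu_1=\Big[\sum_iw_iV_i\Big]_{-1}^{1},\qquad \hat\mu_2=\sum_iw_iV_i^2,\qquad U=b(a)\|w\|_1+\Lambda\|w\|_2^2,\\
\hat f(x)=\tilde f(x)+a\hat\mu_1,\qquad \hat\sigma^2(x)=a^2\big[\hat\mu_2-\hat\mu_1^2+\kappa_1U\big]_{K^{-2}}^{4}.
\end{gather*}
An upper confidence bound would add $\sqrt\Lambda\|w\|_2$ to the variance estimate. We add its square instead, which is enough to control the exponential cost of an underestimation.

\paragraph*{Step 3 -- Calibration.}
For $N\ge1$, let $\hat G(t)=\frac2N\sum_{i=1}^Nr_t(\hat\sigma(X_{n+i}))$ and $\hat t=\hat G^{-1}(\ell)\vee n^{-1}$. The predictor is
\[
\hat\Gamma(x)=\Big\{y:\ |y-\hat f(x)|\le r_{\hat t}(\hat\sigma(x))+\tfrac12\big(\ell-\hat G(\hat t)\big)\Big\}.
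\]
The padding $\ell-\hat G(\hat t)$ lies in $[0,\ell]$, and it is zero unless $\hat t=1/n$.

\subsection{Theoretical guarantees}

Step~1 bounds the noise level everywhere, and it rarely overshoots by more than a constant factor.

\begin{proposition}\label{prop:pilot}
There are constants $\kappa_0$ and $K\ge2$ with the following property. For every distribution in $\cP(0)$ there is an event $\Omega$, determined by the first $n_1$ observations, such that $\PP(\Omega^c)\le(a_n/n)^2$ and $\sigma+|f-\tilde f|\le S$ on $\Omega$. Moreover, for a new point $X$ and $0<u\le\bar a$,
\[
\PP\big(\Omega,\ \sigma(X)\le u,\ S(X)>Ku/2\big)\le C\Lambda/m(u).
\]
\end{proposition}

Let $\hat p(y|x)=\varphi_{\hat\sigma(x)}(y-\hat f(x))$ and $\hat I_t(x)=\{y:\hat p(y|x)\ge t\}$. Define
\[
\Delta_t(x)=\int_{\hat I_t(x)\triangle I_t(x)}\Big|\frac{p(y|x)}t-1\Big|\,dy,\qquad \Delta^T(x)=\sup_{1/n\le t\le T}\Delta_t(x).
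\]
The next bound is uniform in the threshold, so it applies to data-driven thresholds.

\begin{proposition}\label{prop:unif}
For $\kappa_1$ large enough, every $\sigma_0\in[0,1]$ and every distribution in $\cP(\sigma_0)$,
\[
\E\big[\one_\Omega\,\Delta^{1/\ell}(X)\big]\le C\Psi_n(\sigma_0),\qquad \E\big[\one_\Omega\,\Delta^{\infty}(X)\big]\le C\Psi_n(0).
\]
\end{proposition}

\begin{theorem}\label{thm:up}
For every $N\ge1$, every $\sigma_0\in[0,1]$ and every distribution in $\cP(\sigma_0)$,
\[
\E|\cL(\hat\Gamma)-\ell|\le C\sqrt{\Lambda/N},\qquad \E\,\cE(\hat\Gamma)\le C\big(\Psi_n(\sigma_0)+\sqrt{\Lambda/N}\big).
\]
\end{theorem}

\subsection{Rates of convergence}

Combining the two sides gives our main result.

\begin{theorem}\label{thm:main}
(i) For every $\ell>0$, uniformly in $N\ge0$,
\[
\cM(\cP^\circ(0))\asymp\cM(\cP(0))\asymp\Psi_n(0)\asymp
\begin{cases}
\sqrt{\log n}\,(\log n/n)^{\gamma/(2d)}&\text{if }q=2,\ \gamma\le d,\\[2pt]
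\sqrt{\log n}\,(\log^2n/n)^{\gamma/d}&\text{if }q=1,\ \gamma\le d/4.
\end{cases}
\]
(ii) Let $\gamma>0$ and $q\in\{1,2\}$ be arbitrary, and let $\ell\le\ell_0$. Uniformly in $N\ge n^2$ and $\sigma_0\in[0,\ell/6]$,
\[
\cM(\cP(\sigma_0))\asymp\Psi_n(\sigma_0).
\]
Outside the two cases listed in (i), this rate is of order $\tau_n$ for all such $\sigma_0$.
\end{theorem}

For a fixed $\sigma_0>0$, the rate in (ii) is of order $\tau_n$. Thus the two cases in (i) are exactly those in which the floor matters. For $q=2$ and $\gamma=1$, the function $\rho_n$ is nonincreasing and there are three regimes:
\[
\Psi_n(\sigma_0)\asymp
\begin{cases}
\sqrt\Lambda\,(\Lambda/n)^{\frac1{2d}}&\text{if }n\sigma_0^{2d}\le\Lambda,\\[2pt]
\sqrt\Lambda\,\sigma_0^{-\frac{d-1}{d+1}}(\Lambda/n)^{\frac1{d+1}}&\text{if }\Lambda\le n\sigma_0^{2d}\le\Lambda^{d+2},\\[2pt]
\Lambda^{3/2}\sigma_0^{-\frac{3d-2}{d+2}}n^{-\frac2{d+2}}+n^{-\frac3{2d+4}}&\text{if }n\sigma_0^{2d}\ge\Lambda^{d+2}.
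\end{cases}
\]

\section{Extension to the expected coverage constraint}\label{sec:cov}

Fix $\beta\in(0,1)$ and let $\ell^*_\beta(\PP)=\inf\{\cL(\Gamma):\err(\Gamma)\le\beta\}$. Call an estimator \emph{valid} if $\E\,\err(\hat\Gamma)\le\beta$ for every distribution in $\cP(0)$. Constants may now depend on $\beta$.

\begin{theorem}\label{thm:cov}
In the two cases of Theorem~\ref{thm:main}(i),
\[
\inf_{\hat\Gamma\ \mathrm{valid}}\ \sup_{\PP\in\cP(0)}\big\{\E\,\cL(\hat\Gamma)-\ell^*_\beta(\PP)\big\}\asymp\Psi_n(0).
\]
The rate is attained by the split conformal band with score $\hat p(y|x)$, whose marginal coverage is at least $1-\beta$ under every distribution.
\end{theorem}

The lower bound only asks for validity within the Gaussian model. Distribution-free validity therefore has no further cost in the rate.

\section{Conclusion}\label{sec:conc}

The lower bound on the variance in~\cite{DHZ} is essential for the rate proved there. Without it, the minimax risk in the Lipschitz model is governed by regions where the standard deviation is of order $(\log n/n)^{1/(2d)}$. The design and margin assumptions then have no effect on the rate.

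Our procedure is a theoretical construction, and we make no claim about the computational cost of Step~1. Two cases are not covered: a mean that is rougher than the variance, and non-Gaussian noise.

\appendix
\section*{Appendix}

Appendix~\ref{app:tech} collects three lemmas used for the upper bounds. Appendices~\ref{app:low}, \ref{app:up} and~\ref{app:cov} prove the results of Sections~\ref{sec:low}, \ref{sec:proc} and~\ref{sec:cov}.

\section{Technical results}\label{app:tech}

The first lemma is deterministic. It concerns a single point $x$, which we drop from the notation.

\begin{lemma}\label{lem:point}
Suppose that $a\in[a_n,\bar a]$, $0<\sigma\le a$, $|\hat f-f|\le2a$ and $a/K\le\hat\sigma\le2a$. Put
\[
W=\frac{(\sigma^2+\sigma|\hat f-f|-\hat\sigma^2)_+}{a^2},\qquad Z=\frac{|\hat f-f|}a+\frac{|\hat\sigma^2-\sigma^2|}{a^2}\le6 .
\]
There are constants $C,C_1$, which depend on $K$ but not on $\kappa_1$, such that for all $t\ge1/n$:
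\begin{enumerate}
\item[(i)] $\Delta_t\le n^{-1}+Ca\sqrt\Lambda\,e^{C_1\Lambda W}$;
\item[(ii)] if $\sigma\ge a/K$, then $\Delta_t\le Ca\sqrt\Lambda\,\psi(Z)e^{C_1\Lambda W}+CaZ^{3/2}\one_{\{5at\ge1\}}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $v=(y-f)/\sigma$, $u=(\hat f-f)/\sigma$ and $\varrho=\hat\sigma/\sigma$. Then
\begin{equation}\label{eq:logratio}
2\log(p/\hat p)=(v-u)^2/\varrho^2-v^2+2\log\varrho .
\end{equation}
We have $(v-u)^2\le(1+|u|)v^2+|u|+u^2$. Also $(1+|u|)/\varrho^2-1\le K^2W$ and $(|u|+u^2)/\varrho^2\le6K^2$. Therefore
\begin{equation}\label{eq:ratio}
p/t\le C\varrho\,e^{K^2Wv^2/2}\qquad\text{whenever }\hat p<t.
\end{equation}

(i) On $\hat I_t\setminus I_t$ the integrand of $\Delta_t$ is at most one, and $|\hat I_t|\le Ca\sqrt\Lambda$. On $I_t\setminus\hat I_t$ it is at most $p/t$. The range $v^2>4\Lambda$ contributes at most $n\PP(\varepsilon^2>4\Lambda)\le1/n$. The range $v^2\le4\Lambda$ has length $4\sigma\sqrt\Lambda$, and we conclude by~\eqref{eq:ratio} and $\varrho\sigma\le2a$.

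(ii) Now $\varrho\in[1/K,2K]$ and $|u|\le2K$, so~\eqref{eq:logratio} is at most $CZ(1+v^2)$ in absolute value. Let $\zeta=\zeta_t(\sigma)\le C\Lambda$, so that $2\log(p/t)=\zeta-v^2$. On $I_t\triangle\hat I_t$ we have $v^2\le C(1+\zeta_+)$, and $t$ lies between $p$ and $\hat p$. Hence
\[
|\zeta-v^2|\le CZ(1+\zeta_+)\qquad\text{on }I_t\triangle\hat I_t.
\]
If $\zeta\le1$, this set has length at most $Ca\sqrt Z$ and the integrand is at most $CZ$. In this case $at\ge\sigma t\ge\varphi_1(1)>1/5$.

If $\zeta>1$, then $\big||v|-\sqrt\zeta\big|\le CZ\sqrt\Lambda$ on the set, so its length is at most $CaZ\sqrt\Lambda$. By~\eqref{eq:ratio}, the integrand satisfies
\[
|p/t-1|\le\min(1,|\log(p/t)|)\max(1,p/t)\le C\min(1,\Lambda Z)\,e^{C_1\Lambda W}.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:weights}
Condition on the first $n_1$ observations. Let $E$ be a piece, $w$ the weight vector at a new point $X$, and $F$ the event of a failure at $X$. Then $\|w\|_\infty\le2/M$, and
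\[
\E\big[\one_E(X)\|w\|_1^2\big]\le4D\,\PP_X(E),\qquad \E\big[\one_E(X)\|w\|_2^2\big]\le\frac{16D}n,\qquad \PP(X\in E,\,F)\le\frac{8DM}n .
\]
\end{lemma}

\begin{proof}
The bound on $\|w\|_\infty$ holds because the blocks are disjoint. Fix a block $l$, relabel its points $X_1,\dots,X_{n'}$, and put $X_0=X$. Consider the matrix whose $i$th row lists the values of a basis of $\Pi$ at $X_i$, multiplied by $\one_E(X_i)$. Let $H_0,\dots,H_{n'}$ be the diagonal entries of the orthogonal projection onto its column space. Then $\sum_iH_i\le D$.

If $X\in E$, the leave-one-out formula for least squares gives $H_0=\|w^{(l)}\|_2^2/(1+\|w^{(l)}\|_2^2)$. When $w^{(l)}$ does not exist, we set $\|w^{(l)}\|_2=\infty$, and then $H_0=1$. Thus $\nu_l:=\one_E(X)\min(1,\|w^{(l)}\|_2^2)\le2H_0$. Let $N_l$ be the number of $X_0,\dots,X_{n'}$ in $E$. By exchangeability,
\[
\E\nu_l\le\frac{2D}{n'+1}\le\frac{4DM}n,\qquad \E[N_l\nu_l]\le\frac{2D\,\E N_l}{n'+1}=2D\,\PP_X(E).
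\]
On $\{X\in E\}$ we have $\|w\|_1^2\le\frac2M\sum_lN_l\nu_l$, by the inequalities of Jensen and Cauchy--Schwarz. We also have $\|w\|_2^2\le\frac4{M^2}\sum_l\nu_l$ and $\one_F\le\frac2M\sum_l\nu_l$. Taking expectations gives the result.
\end{proof}

Call a pair $(Q,a)$, with $a\in\mathcal A$ and $Q\in\mathcal Q_{h(a)}$, \emph{active} if $Q$ meets $\{a/K\le\sigma\le a\}$. The next lemma lets us sum over levels without losing a logarithm.

\begin{lemma}\label{lem:active}
If $\sigma^q\in\Sigma$, then $\sum_{(Q,a)\ \mathrm{active}}|Q|\le C$.
\end{lemma}

\begin{proof}
Write $\|P\|_B=\sup_B|P|$. We use the Remez inequality of~\cite{BG}: if $P$ has degree at most $r$, $Q$ is a cube and $B\subset Q$ has positive measure, then $\|P\|_Q\le(4d|Q|/|B|)^r\|P\|_B$.

Let $j_0$ be a large constant. The levels below $2^{j_0}a_n$ contribute at most $j_0$, and we discard them. Let $(Q,a)$ be one of the remaining active pairs, and let $P$ be a Taylor polynomial of $\sigma^q$ on $Q$. Then $|P-\sigma^q|\le Ca^qb(a)$ on $Q$. By~\eqref{eq:geom} and the choice of $j_0$, it follows that $\|P\|_Q\ge(a/K)^q/2$.

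Let $(Q',2^{-k}a)$ be active, with $k\ge0$ and $Q'\subset Q$. At some point of $Q'$,
\[
|P|\le2^{-kq}a^q+Ca^qb(a)\le C2^{-ck}\|P\|_Q,
\]
where we used~\eqref{eq:geom} and $a_n\le2^{-k}a$. By equivalence of norms on $\Pi$, the gradient of $P$ is at most $C\|P\|_Q/h(a)$ on $Q$. The second part of~\eqref{eq:geom} then gives $|P|\le C2^{-ck}\|P\|_Q$ on all of $Q'$.

By the Remez inequality, for each $k$ these cubes $Q'$ have total volume at most $C2^{-c'k}|Q|$, for some $c'>0$. Summing over $k$ gives $C|Q|$. Finally, order the active pairs by inclusion of cubes together with comparison of levels. Since the partitions are nested, the maximal pairs have disjoint cubes. Summing over them proves the lemma.
\end{proof}

\section{Proofs for Section~\ref{sec:low}}\label{app:low}

\subsection{A family with a common threshold}

Throughout this appendix $f=0$ and $X$ is uniform. Fix a smooth function $\chi:\mathbb R^d\to[0,1]$, supported in $(0,1)^d$ and equal to one on $[1/4,3/4]^d$. For a cube $Q=x_Q+[0,h)^d$, put $\chi_Q(x)=\chi((x-x_Q)/h)$. The \emph{core} of $Q$ is $x_Q+[h/4,3h/4]^d$.

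Let $J\subset[0,1]$ be an interval, and let $\sigma_*$ be a function equal to $a$ on the slab $J\times[0,1]^{d-1}$. Take $b\le1$ and $h\le|J|/2$ with $h^\gamma=a^qb$. The slab contains at least $2^{-d-1}|J|h^{-d}$ pairs $(Q_i^0,Q_i^1)$ of cubes of side $h$, all disjoint. For a binary vector $\omega$ and a constant $\kappa\le1/5$, define
\begin{equation}\label{eq:family}
\sigma_\omega^q=\sigma_*^q+\kappa h^\gamma\sum_i\chi_{Q_i^{\omega_i}}.
\end{equation}
The bumps have disjoint supports, so the added term has H\"older norm at most $C\kappa$. On each core, $\sigma_\omega$ equals either $a$ or $a_+=a\sqrt{1+\delta}$, where
\[
\delta=(1+\kappa b)^{2/q}-1\in[\kappa b,3\kappa b].
\]
Each pair carries exactly one bump. Hence the law of $\sigma_\omega(X)$, and therefore the threshold $\lambda$, does not depend on $\omega$.

\begin{lemma}\label{lem:swap}
Let $\theta>0$ satisfy $2nh^d\delta^2\le1+\theta$. Suppose that on an interval $\mathcal Y$, one of the densities $\varphi_a,\varphi_{a_+}$ is at most $\lambda e^{-\theta}$ and the other is at least $\lambda e^\theta$. Then for every estimator there are numbers $T(\omega)\in[0,1]$, with average at least $1/(8e)$, such that
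\[
\E_\omega\,\cE(\hat\Gamma)\ge c\,\lambda\,|J|\,|\mathcal Y|\min(1,\theta)\,T(\omega),
\]
where $c$ depends only on $d$.
\end{lemma}

\begin{proof}
For $x$ in a core and $y\in\mathcal Y$, let $B$ be the event $\{y\notin\hat\Gamma(x)\}$. Put
\[
T_{x,y}(\omega)=\begin{cases}\PP_\omega(B^c)&\text{if }p_\omega(y|x)<\lambda,\\ \min\{1,e^\theta\,\PP_\omega(B)\}&\text{otherwise.}\end{cases}
\]
Let $T(\omega)$ be the average of $T_{x,y}(\omega)$ over such $(x,y)$. By~\eqref{eq:excess},
\[
\E_\omega\,\cE(\hat\Gamma)\ge\lambda(1-e^{-\theta})\iint T_{x,y}(\omega)\,dx\,dy .
\]
The cores have total volume at least $c|J|$, so this gives the stated inequality.

It remains to bound the average of $T$. Fix $(x,y)$. Let $\omega$ and $\omega'$ differ only in the pair containing $x$, with $p_\omega(y|x)<\lambda$. The two variances differ only on two cubes, where their ratio $v$ lies in $[(1+\delta)^{-1},1+\delta]$. There $v-1-\log v\le(v-1)^2/v\le\delta^2$. The unlabeled data have the same law under both hypotheses. Thus the Kullback--Leibler divergence of the whole sample satisfies $\mathrm{KL}(\PP_\omega,\PP_{\omega'})\le nh^d\delta^2\le(1+\theta)/2$.

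If $\PP_\omega(B)\le1/2$, then $T_{x,y}(\omega)\ge1/2$. Otherwise, the data processing inequality gives
\[
\frac{1+\theta}2\ge\frac12\log\frac1{\PP_{\omega'}(B)}-\log2 ,
\]
so that $e^\theta\PP_{\omega'}(B)\ge1/(4e)$. In both cases $T_{x,y}(\omega)+T_{x,y}(\omega')\ge1/(4e)$. Averaging concludes the proof.
\end{proof}

\subsection{Proof of the lower bounds}

\begin{proof}[Proof of Theorem~\ref{thm:low}]
Let $u_0=1/2$, $J=[0,u_0]$ and $g(u)=c_1(u-u_0)_+^{\lceil\gamma\rceil}$, where $c_1>0$ is such that $x\mapsto2g(x_1)$ belongs to $\Sigma$. Use~\eqref{eq:family} with $\sigma_*^q(x)=a^q+g(x_1)$, $h=h(a)$ and $b=b(a)$. For small $\kappa$ and large $n$, we have $\sigma_\omega^q\in\Sigma$ and $\sigma_\omega\ge a$.

\emph{Threshold.} On $\{x_1\ge3/4\}$, the function $\sigma_\omega$ lies between two positive constants. Hence $G(t)\to\infty$ as $t\to0$, uniformly over the construction. So $\lambda_0\le\lambda\le1/\ell$ for a constant $\lambda_0>0$.

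\emph{Margin.} For $t\le\lambda_0/2$, the integral in Assumption~\ref{ass:margin} equals
\[
G(\lambda-t)-G(\lambda+t)=\int_{\lambda-t}^{\lambda+t}\E\bigg[\frac{2\sigma_\omega(X)\,\one_{\{\zeta_u(\sigma_\omega(X))>0\}}}{u\sqrt{\zeta_u(\sigma_\omega(X))}}\bigg]du .
\]
There is a constant $s_0>0$ such that $\zeta_u(s)\ge1$ for $s\le s_0$ and $u\le2/\ell$. For large $n$, the inequality $\sigma_\omega(x)\ge s_0$ forces $g(x_1)\ge s_0^q/2$, and then $g'(x_1)\ge c$. So $\sigma_\omega(X)$ has a density bounded by a constant on $[s_0,\infty)$. Since $\int_{\{\zeta_u>0\}}\zeta_u(s)^{-1/2}ds=1/(2u)$, the expectation above is bounded by a constant. All the distributions therefore belong to $\cP^\circ(a)$.

\emph{Separation.} Let $z=\sqrt{\zeta_\lambda(a)}$. For large $n$ we have $z^2\ge\eta\Lambda\ge8$. Take
\[
\mathcal Y=\{az\sqrt{1+u\delta}:\ 1/4\le u\le1/2\},
\]
so that $|\mathcal Y|\ge az\delta/10$. For $y\in\mathcal Y$,
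\[
\log\frac{\varphi_a(y)}\lambda=-\frac{z^2u\delta}2\le-\frac{z^2\delta}8,\qquad
\log\frac{\varphi_{a_+}(y)}\lambda=\frac{z^2\delta(1-u)}{2(1+\delta)}-\frac{\log(1+\delta)}2\ge\frac{z^2\delta}{16}.
\]
Set $\theta=z^2\delta/16\ge\eta\kappa\Lambda b/16$. If $\kappa\le\min(1/5,\eta/288)$, then~\eqref{eq:balance} gives
\[
2nh^d\delta^2\le18\kappa^2(1+\Lambda b)\le1+\theta .
\]
Lemma~\ref{lem:swap} now yields
\begin{equation}\label{eq:slab}
\E_\omega\,\cE(\hat\Gamma)\ge c\,|J|\,a\sqrt\Lambda\,b\min(1,\Lambda b)\,T(\omega)=c\,|J|\,\rho_n(a)\,T(\omega).
\end{equation}
Averaging over $\omega$ proves the theorem.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ind}]
Take $\eta=\gamma/(2qd)$ and a sequence $n_1<n_2<\cdots$ of sample sizes, to be chosen below. Let $\alpha_k\in\{a_{n_k},a'_{n_k}\}$ satisfy $\rho_{n_k}(\alpha_k)=\bar\rho_{n_k}$. Let $\chi_0$ be smooth and nondecreasing, equal to $0$ on $(-\infty,1/2]$ and to $1$ on $[1,\infty)$. With $g$ as above, put
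\[
\sigma_*^q(x)=g(x_1)+\sum_{k\ge1}(\alpha_k^q-\alpha_{k+1}^q)\chi_0(4^kx_1).
\]
Then $\sigma_*(x)=\alpha_k$ for $x_1\in J_k=[4^{-k},2\cdot4^{-k}]$. Choose the $n_k$ to increase so fast that:
\begin{itemize}
\item the $\alpha_k$ decrease, $\alpha_k\le n_k^{-\eta}$, and $\sum_k\alpha_k^q4^{k\lceil\gamma\rceil}$ is below a small constant;
\item the bandwidth $h(\alpha_k)$ for sample size $n_k$ is at most $|J_k|/2$;
\item $\epsilon_{n_k}\le8^{-k}$.
\end{itemize}
In the slab over $J_k$, add the bumps~\eqref{eq:family} corresponding to $(n_k,\alpha_k)$. Draw all the coordinates of $\omega$ independently and uniformly.

All the bumps have disjoint supports, so $\sigma_\omega^q\in\Sigma$ for small $\kappa$. Also $\sigma_\omega(x)>0$ when $x_1>0$. The threshold does not depend on $\omega$. Its bounds and the margin condition follow as in the previous proof, since $\alpha_1$ is small.

Apply~\eqref{eq:slab} to slab $k$, conditionally on the coordinates in the other slabs. This gives
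\[
\E_\omega\,\cE(\hat\Gamma_{n_k})\ge c\,4^{-k}\bar\rho_{n_k}T_k(\omega),
\]
where $0\le T_k\le1$ and $T_k$ has mean at least $1/(8e)$. By the reverse Fatou lemma, $\limsup_kT_k(\omega)>0$ for some $\omega$. Since $4^{-k}/\epsilon_{n_k}\to\infty$, this $\omega$ has the required property.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:top}]
Use~\eqref{eq:family} with $\sigma_*^q(x)=1-(x_1-1/2)_+^{\lceil\gamma\rceil}$, $J=[0,1/2]$, $a=1$, $\kappa=1/5$ and $b=h^\gamma=n^{-\gamma/(2\gamma+d)}$. Let $\bar\lambda=(2\pi)^{-1/2}(1+\delta)^{-1/4}$ and $\bar\ell=G(\bar\lambda)$. Then $\bar\ell\le1/\bar\lambda\le3$. Also $\bar\ell\ge c_2(\gamma,q)>0$, because $\sigma_*\ge1/2$ and $\sigma_*$ is bounded away from one on $\{x_1\ge3/4\}$.

Consider first the problem with prescribed length $\bar\ell$, whose threshold is $\bar\lambda$. Put $\theta=\frac18\log(1+\delta)$ and $\mathcal Y=[0,\sqrt{2\theta}]$. On $\mathcal Y$ we have $\varphi_1\ge\bar\lambda e^\theta$ and $\varphi_{a_+}\le\bar\lambda e^{-\theta}$. Moreover $2nh^d\delta^2\le18\kappa^2\le1$. By Lemma~\ref{lem:swap}, the average excess risk is at least $c\theta^{3/2}\ge c\tau_n$.

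Now multiply $Y$ by $\ell/\bar\ell$. The prescribed length becomes $\ell$ and excess risks are unchanged. The new standard deviations are at least $\ell/6$. Their $q$th powers belong to $\Sigma$ if $\ell$ is at most a constant $\ell_0$.
\end{proof}

\section{Proofs for Section~\ref{sec:proc}}\label{app:up}

\subsection{Noise level control}

\begin{proof}[Proof of Proposition~\ref{prop:pilot}]
Let $\Omega$ be the event that $\sigma(X_i)>0$ for all $i\le n_1$ and that, in every populated set, the proportions of $\{\varepsilon_i>1\}$ and $\{\varepsilon_i<-1\}$ are at least $1/10$ while that of $\{|\varepsilon_i|>2\}$ is less than $1/10$.

We have $\PP(\varepsilon>1)>0.15$ and $\PP(|\varepsilon|>2)<0.05$. The class $\mathcal B$ has finite VC dimension, so by Sauer's lemma it has at most $n^C$ traces on the sample. Conditionally on the design, Hoeffding's inequality gives $\PP(\Omega^c)\le3n^Ce^{-M_0/200}$. This is at most $(a_n/n)^2$ for $\kappa_0$ large. On $\Omega$ the pair $(f,\sigma)$ is plausible, and hence $\sigma+|f-\tilde f|\le S$.

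Now fix $u$, put $h^\gamma=u^q$, and take $Q\in\mathcal Q_h$. Let $Q_u=Q\cap\{\sigma\le u\}$.

\emph{A plausible pair is large at few sample points of $Q_u$.}
Work on $\Omega$ and let $(g,s)$ be plausible. Let $P_1,P_2,P_3$ be Taylor polynomials of $g-f$, $s^q$ and $\sigma^q$ on $Q$. Their errors are at most $Cu^q$. Consequently $P_1$, $(P_2)_+^{1/q}$ and $(P_3)_+^{1/q}$ are within $C_0u$ of $g-f$, $s$ and $\sigma$ on $Q$, for a constant $C_0$. Define
\[
B_\pm=Q\cap\big\{(P_3)_+^{1/q}\le(1+C_0)u\big\}\cap\big\{(P_2)_+^{1/q}\pm P_1>(2+6C_0)u\big\}.
\]
These sets belong to $\mathcal B$, because $\{(P_2)_+^{1/q}>P\}=\{P<0\}\cup\{P_2>P^q\}$ for any polynomial $P$.

On $B_+$ we have $s+g-f>(2+4C_0)u\ge2\sigma$. So, for $X_i\in B_+$, the inequality $Y_i>g(X_i)+s(X_i)$ forces $\varepsilon_i>2$. Plausibility and the definition of $\Omega$ then show that $B_+$ is not populated. By symmetry, neither is $B_-$.

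Call a point of $Q_u$ \emph{bad} if $s+|g-f|>(2+8C_0)u$ there. Bad points lie in $B_+\cup B_-$, so fewer than $2M_0$ sample points are bad.

\emph{Extension to a new point.}
Say that $x\in Q_u$ is \emph{spanned} if there are $2M_0$ disjoint sets $\mathcal I\subset\{i\le n_1:X_i\in Q_u\}$, each of size at most $D$, such that
\[
|P(x)|\le\sum_{i\in\mathcal I}|P(X_i)|\qquad\text{for all }P\in\Pi .
\]
One of these sets contains no bad point. At its points $|P_1|\le Cu$ and $|P_2|\le Cu^q$. The same bounds hold at $x$ with an extra factor $D$, so $s(x)+|g(x)-f(x)|\le Cu$. This holds for every plausible pair, including the one that defines $\tilde f$. Hence $S(x)\le Ku/2$ at all spanned points, for a constant $K\ge2$.

\emph{Most points are spanned.}
Consider those of $X_1,\dots,X_{n_1},X$ that lie in $Q_u$, and identify each with its evaluation functional on $\Pi$. Among these functionals, choose a basis of their span with maximal absolute determinant. By Cramer's rule, each of the others is a combination of this basis with coefficients in $[-1,1]$. Remove the basis and repeat, for $2M_0$ rounds in all.

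At most $2M_0D$ points are removed, and every remaining point is spanned by the others. By exchangeability,
\[
\PP(X\in Q_u,\ X\text{ is not spanned})\le\frac{2M_0D}{n_1+1}.
\]
Summing over the at most $Cu^{-qd/\gamma}$ cubes of $\mathcal Q_h$ concludes the proof.
\end{proof}

\subsection{Excess-risk control}

\begin{proof}[Proof of Proposition~\ref{prop:unif}]
Let $\E'$ denote expectation given the first $n_1$ observations, the remaining covariates and the new point $X$. Work on $\Omega$. Let $E$ be the piece containing $X$ and $a$ its level, so that $a\ge\sigma_0$. Write $b=b(a)$, $h=h(a)$ and $\nu=\|w\|_2^2$. By Proposition~\ref{prop:pilot}, the hypotheses of Lemma~\ref{lem:point} hold at $X$. In case of failure $W=0$. In the next two paragraphs we assume that there is no failure.

\emph{Bias and noise.}
On $E$, the first two conditional moments of $V_i$ are $\mu_1=(f-\tilde f)/a$ and $\mu_2=\mu_1^2+\sigma^2/a^2$. Moreover $|\mu_1|+\sigma/a\le1$ on $E$. Since $h^\gamma=a^qb$ and $a\le\bar a$, both $\mu_1$ and $(\sigma/a)^q$ are within $Cb$ of polynomials of degree less than $\lceil\gamma\rceil$ on $E$. Squaring and using $b\le1$, we see that $\mu_1$ and $\mu_2$ are within $Cb$ of elements of $\Pi$ on $E$.

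The weights reproduce $\Pi$, and in particular $\|w\|_1\ge1$. Put $\xi_k=\sum_iw_i(V_i^k-\mu_k(X_i))$ and $\xi=|\xi_1|+|\xi_2|$. At the point $X$ we obtain
\begin{equation}\label{eq:bv}
|\hat\mu_1-\mu_1|+|\hat\mu_2-\hat\mu_1^2-\sigma^2/a^2|\le C_2b\|w\|_1+3\xi ,
\end{equation}
where $C_2$ does not depend on $\kappa_1$.

Take $\kappa_1\ge C_2$. If $\hat\sigma^2$ is truncated at $4a^2$, then $W=0$. Truncation from below can only decrease $W$. Therefore~\eqref{eq:bv} gives
\[
W\le(3\xi-\kappa_1\Lambda\nu)_+ .
\]
If $\sigma(X)\ge a/K$, then $\sigma^2/a^2$ lies in the truncation interval, and we also have $Z\le C(b\|w\|_1+\Lambda\nu+\xi)$.

\emph{Exponential moment.}
Let $V\sim\mathcal N(\mu,s^2)$ with $|\mu|,s\le1$. Then $\E e^{\theta(V^k-\E V^k)}\le e^{6\theta^2}$ for $k=1,2$ and $|\theta|\le1/4$. For $k=2$ this follows from
\[
\E e^{\theta V^2}=(1-2\theta s^2)^{-1/2}\exp\big(\theta\mu^2/(1-2\theta s^2)\big).
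\]
Hence $\E'e^{\theta\xi}\le2e^{24\theta^2\nu}$ whenever $0\le\theta\|w\|_\infty\le1/8$.

Take also $\kappa_1\ge432C_1$. Since $\|w\|_\infty\le2/(\kappa_1\Lambda)$, the value $\theta=6C_1\Lambda$ is admissible, and
\[
\E'e^{2C_1\Lambda W}\le1+2\exp\big((864C_1^2-2C_1\kappa_1)\Lambda^2\nu\big)\le3 .
\]
We also have $\E'\xi^4\le C\nu^2$, because each $\xi_k$ is a weighted sum of independent centered variables with bounded fourth moments.

\emph{Conditional risk.}
With or without failure, Lemma~\ref{lem:point}(i) gives
\begin{equation}\label{eq:crude}
\E'\Delta^T(X)\le n^{-1}+Ca\sqrt\Lambda .
\end{equation}
Suppose now that $\sigma(X)\ge a/K$ and that there is no failure. The function $\psi$ is nondecreasing, and $\psi(ku)\le k^2\psi(u)$ for $k\ge1$. Using also $Z\le6$ and $\xi^{3/2}\le b^{3/2}+\xi^2b^{-1/2}$, we get
\[
\psi(Z)\le C\big(\psi(b)\|w\|_1^2+\Lambda\nu+\Lambda\xi^2\big),\qquad Z^{3/2}\le C\big(b^{3/2}\|w\|_1^2+\Lambda\nu+\xi^2b^{-1/2}\big).
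\]
Apply Lemma~\ref{lem:point}(ii) and the Cauchy--Schwarz inequality, and use~\eqref{eq:crude} on the failure event $F$. On $\{\sigma(X)\ge a/K\}$ this yields
\begin{equation}\label{eq:fine}
\E'\Delta^T(X)\le\frac1n+Ca\sqrt\Lambda\big(\psi(b)\|w\|_1^2+\Lambda\nu+\one_F\big)+Ca\Big(b^{3/2}\|w\|_1^2+\frac{\nu}{\sqrt b}\Big)\one_{\{5aT\ge1\}}.
\end{equation}

\emph{Summation.}
Define
\[
\Theta_T=\max_{a\in\mathcal A,\ a\ge\sigma_0}\big\{\rho_n(a)+a\,b(a)^{3/2}\one_{\{5aT\ge1\}}\big\}.
\]
The terms $1/n$ contribute $1/n$ in total, and we set them aside.

A piece $E=\{A=a\}\cap Q$ that contains a point with $\sigma\ge a/K$ comes from an active pair $(Q,a)$. By~\eqref{eq:balance}, we have $\Lambda/n\le C\psi(b)|Q|$ and $1/n\le Cb^2|Q|$. Lemma~\ref{lem:weights} then shows that~\eqref{eq:fine} contributes at most $C\Theta_T(\PP_X(E)+|Q|)$ on this piece. By Lemma~\ref{lem:active}, the sum over all such pieces is at most $C\Theta_T$.

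For the remaining points, we have
\[
\PP(\Omega,\ A(X)=a,\ \sigma(X)<a/K)\le C\Lambda/m(a).
\]
This is trivial for $a=a_n$. For $a>a_n$, the equality $A(X)=a$ implies $S(X)>a/2$, and Proposition~\ref{prop:pilot} applies with $u=a/K$. By~\eqref{eq:crude}, \eqref{eq:balance} and~\eqref{eq:geom}, these points contribute at most
\[
C\sum_{a\in\mathcal A,\ a\ge\sigma_0}\rho_n(a)\,b(a)^{d/\gamma}\le C\Theta_T .
\]
Thus $\E[\one_\Omega\Delta^T(X)]\le1/n+C\Theta_T$, and $1/n\le\tau_n$.

It remains to bound $\Theta_T$. For $1\le a\le\bar a$ we have $\rho_n(a)\le C\rho_n(1)$. If $T=1/\ell$, the indicator forces $a\ge\ell/5$, and then $ab(a)^{3/2}\le C\tau_n$. Hence $\Theta_{1/\ell}\le C\Psi_n(\sigma_0)$.

For $T=\infty$, note that $ab(a)^{3/2}$ is a power function on $[a_n,a_n']$ and on $[a_n',\bar a]$. Its values at the three endpoints are at most $\rho_n(a_n)$, $\rho_n(a'_n)$ and $C\tau_n$. Hence $\Theta_\infty\le C\Psi_n(0)$.
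\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:up}]
Condition on the labeled data and put $\bar G(t)=2\E\,r_t(\hat\sigma(X))$. Then $\cL(\hat\Gamma)-\ell=\bar G(\hat t)-\hat G(\hat t)$.

For $t\ge1/n$, the function $r_t$ is unimodal and bounded by $C\sqrt\Lambda$ on $(0,2\bar a]$. Its total variation there is thus at most $C\sqrt\Lambda$. Integration by parts bounds $\sup_{t\ge1/n}|\hat G(t)-\bar G(t)|$ by $C\sqrt\Lambda$ times the Kolmogorov distance between the law of $\hat\sigma(X)$ and its empirical version. By the Dvoretzky--Kiefer--Wolfowitz inequality, this distance has mean at most $C/\sqrt N$. This proves the first bound.

Both $\lambda$ and $\hat t$ lie in $(0,1/\ell]$. The padding increases $R^{\hat t}$ by at most $\ell/n$, and $R^{\hat t}(\Gamma_\ell^*)\ge R^{\hat t}(I_{\hat t})$. By~\eqref{eq:excess},
\begin{align*}
\cE(\hat\Gamma)&=R^{\hat t}(\hat\Gamma)-R^{\hat t}(\Gamma^*_\ell)+(\lambda-\hat t)(\cL(\hat\Gamma)-\ell)\\
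&\le\hat t\int\Delta_{\hat t}\,d\PP_X+\frac\ell n+\frac{|\cL(\hat\Gamma)-\ell|}\ell .
\end{align*}
On $\Omega$ we apply Proposition~\ref{prop:unif}. On $\Omega^c$ we use $t\Delta_t\le1+t|\hat I_t|\le2$.
\end{proof}

\subsection{Rates of convergence}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Since $\rho_n$ is piecewise a power function and $\rho_n(1)=o(\tau_n)$,
\[
\Psi_n(0)\asymp\tau_n+\sqrt\Lambda\,(\Lambda/n)^{\gamma/(qd)}+\Lambda^{1/q-1/2}(\Lambda^2/n)^{\gamma/(qd)} .
\]
The last two terms are $\rho_n(a_n)$ and $\rho_n(a_n')$. Their sum dominates $\tau_n$ if $4\gamma\le(3q-2)d$, and is $o(\tau_n)$ otherwise. The term $\rho_n(a_n)$ is the larger one for $q=2$ and $\gamma\le d$, while $\rho_n(a'_n)$ is the larger one for $q=1$. This gives the explicit rates.

(i) The lower bound is Theorem~\ref{thm:low} at $a=a_n$ or $a=a_n'$. For the upper bound, use half of the labeled sample as unlabeled data and apply Theorem~\ref{thm:up}. In both cases $\sqrt{\Lambda/n}\le C\Psi_n(0)$.

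(ii) The upper bound follows from Theorem~\ref{thm:up} and $\sqrt\Lambda/n\le\tau_n$. Proposition~\ref{prop:top} gives the lower bound $c\tau_n$. Let $\eta=\gamma/(8qd)$. For $\sigma_0\vee a_n\le a\le n^{-\eta}$, Theorem~\ref{thm:low} gives the lower bound $c\rho_n(a)$, because $\cP^\circ(a)\subset\cP(\sigma_0)$. For $n^{-\eta}\le a\le1$ we have $m(a)\ge n^{7/8}$, so $\rho_n(a)\le\Lambda^{3/2}n^{-7\gamma/(8\gamma+4d)}\le\tau_n$.
\end{proof}

\section{Proof for Section~\ref{sec:cov}}\label{app:cov}

\begin{proof}[Proof of Theorem~\ref{thm:cov}]
\emph{Lower bound.}
Use the family from the proof of Theorem~\ref{thm:low}, with $a\in\{a_n,a'_n\}$ and $u_0=(1-\beta)/2$. The variable $p(Y|X)$ has no atoms, and its law does not depend on $\omega$. Choose $\lambda$ with $\err(I_\lambda)=\beta$. By~\eqref{eq:excess}, we have $\ell^*_\beta=G(\lambda)$, and $\lambda$ is the threshold for this prescribed length.

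Since $\sigma_\omega$ is bounded, $\err(I_t)\to0$ uniformly as $t\to0$. Hence $\lambda\ge c$. On the set $\{x_1\ge3u_0/2\}$, which has probability larger than $\beta$, the density $p$ is bounded by a constant. Hence $\lambda\le C$.

The separation step leading to~\eqref{eq:slab} uses nothing about $\lambda$ except these two bounds. So, for any valid estimator, there is $\omega$ with
\[
c\rho_n(a)\le\E_\omega\err(\hat\Gamma)-\beta+\lambda\big(\E_\omega\cL(\hat\Gamma)-\ell^*_\beta\big)\le\lambda\big(\E_\omega\cL(\hat\Gamma)-\ell^*_\beta\big).
\]
Dividing by $\lambda$ gives the lower bound.

\emph{Upper bound.}
Since $\Psi_{2n}(0)\asymp\Psi_n(0)$, we may assume that $2n$ labeled observations are available. Build $\hat p$ from the first $n$ by Steps~1 and~2. Let $\hat t$ be the $k$th smallest of the scores $\hat p(Y_i|X_i)$ on the other $n$, where $k=\lfloor\beta(n+1)\rfloor$. The band is $\hat I_{\hat t}$.

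By exchangeability, its expected error rate is at most $k/(n+1)\le\beta$ under every distribution~\cite{VGS}. In our model the scores have no atoms. So $\err(\hat I_{\hat t})$ has the $\mathrm{Beta}(k,n+1-k)$ law, and $\E|\err(\hat I_{\hat t})-\beta|\le C/\sqrt n$.

On $\Omega$ we have $\hat p(Y|X)\ge c\exp(-K^2(2+|\varepsilon|)^2/2)$. There is therefore a constant $t_1>0$ such that $\err(\hat I_{t_1})\le\beta/2$ on $\Omega$. By Hoeffding's inequality, the event $\Omega'=\Omega\cap\{\hat t\ge t_1\}$ has probability at least $1-2(a_n/n)^2$. On $\Omega'$, the inequality $R^{\hat t}(I_{\hat t})\le\beta+\hat t\,\ell^*_\beta$ and~\eqref{eq:excess} give
\[
\cL(\hat I_{\hat t})-\ell^*_\beta\le\int\Delta^\infty d\PP_X+\frac{|\err(\hat I_{\hat t})-\beta|}{t_1}.
\]
By Proposition~\ref{prop:unif}, the event $\Omega'$ contributes at most $C(\Psi_n(0)+n^{-1/2})$ to the excess length.

Finally, $|\hat f|\le C$ and $a_n/K\le\hat\sigma\le2\bar a$ always hold. Since $\hat t$ is one of the scores, $\cL(\hat I_{\hat t})\le C(1+\max_i|\varepsilon_i|)/a_n$. By the Cauchy--Schwarz inequality, the complement of $\Omega'$ contributes at most $C\sqrt\Lambda/n$. In both cases considered $n^{-1/2}\le\Psi_n(0)$, which completes the proof.
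\end{proof}

\end{document}
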